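# What Surprise Minimization Reveals About Prior Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that obeys the standard revision postulates gives its prior belief away, since revising by a tautology returns it. The Hamming surprise min-max operator lacks this property, and we ask whether its results determine the prior at all. For consistent priors over $n$ atoms, and new information that may use $m$ further atoms, we show that every prior is determined if and only if $m\ge 2n-5$. Below this threshold, the largest Hausdorff distance between two priors that are revised identically by every input is exactly $\lfloor(2n-m)/6\rfloor$. We also find the exact maximum number of truth-value assignments whose status in the prior is left undetermined. For $m=0$ this is asymptotically half of all assignments. Finally, we show that two priors are revised identically by every input as soon as this holds for inputs with at most $n+m+3$ models, and that deciding whether it holds is $\Pi_2^p$-complete.

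## 1 Introduction

A revision operator turns a prior belief and a piece of new information into a new belief (Alchourrón, Gärdenfors, and Makinson 1985; Katsuno and Mendelzon 1991). It thereby associates with each prior a pattern of responses to possible news. For familiar operators, the pattern determines the prior. With the Dalal operator (Dalal 1988) one simply revises by a tautology. With the Hamming distance min-max operator (Haret and Woltran 2019) one finds the least plausible interpretations by pairwise comparisons and takes their complements.

Haret (2021) introduced the *Hamming surprise min-max operator*, which judges an outcome by how much further it is from a model of the prior than the closest available outcome. He observed that it violates the postulates behind both of these recovery procedures, called $\mathrm R_2$, $\mathrm R_7$ and $\mathrm R_8$ in his paper. This raises a basic question: if we know how a surprise-minimizing agent would respond to every possible piece of news, do we know what it believes?

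In general we do not. Suppose that one agent believes that *exactly* one of three countries will meet its emission target, and another believes that *at most* one will. No news about the three countries can lead them to different conclusions. Yet there is news that separates them once it may mention a fourth country, about which neither has an opinion. Atoms that are irrelevant to the prior thus serve to measure it. We determine how many such atoms are needed, and how much can stay hidden when there are fewer.

**Contributions.** Consider consistent priors over $n$ atoms, and inputs that may also use $m$ fresh atoms. Call two priors *indistinguishable* if every input yields the same result for both.

- The largest Hausdorff distance between indistinguishable priors is $\max\{0,\lfloor(2n-m)/6\rfloor\}$. In particular, all priors can be told apart exactly when $m\ge2n-5$ (Theorem 1 and Corollary 1).
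- For $n\ge2$, the maximum number of assignments left undetermined by an agent's responses is an explicit sum of binomial coefficients. For $m=0$ it is $(\frac12-o(1))2^n$, although almost all priors are fully determined (Theorem 2 and Corollary 2).
- Two priors are indistinguishable exactly when they assign equal surprise to every outcome that either selects. Inputs with at most $n+m+3$ models suffice to test this (Theorem 3).
- Deciding indistinguishability is $\Pi_2^p$-complete, with hardness for $m=0$ (Theorem 4).

**Related work.** The closest work is that of Haret (2021). From it we take the operator and the idea of adjusting distances with unused atoms, which he assumes to be always available. We do not rely on its axiomatic results. To our knowledge, recovery of the prior has not been studied for this operator.

Booth and Nittka (2008) and Liberatore (2015) construct epistemic states that explain an observed sequence of revisions by other operators. Lehmann, Magidor, and Schlechta (2001) show that a distance-based operator need not determine how its distances compare. In our setting the distance is known and all responses are observed, and it is the belief that may be lost.

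In decision theory, Hayashi (2008) and Stoye (2011) derive sets of probabilities from minimax regret choices. They work with acts whose outcomes are lotteries, so payoffs can be varied continuously. A finite propositional language offers only limited means of varying payoffs, and our bounds measure that limitation. The one substantial external result we use is the diameter theorem of Kleitman (1966).

**Outline.** Section 2 fixes notation. Section 3 develops tools for telling priors apart and for showing that this is impossible. Sections 4 and 5 establish the two exact bounds. Section 6 characterizes indistinguishability and settles its complexity, and Section 7 concludes.

## 2 Preliminaries

**Propositional logic.** The set $A$ of atoms is the disjoint union of a set $P$ of $n\ge1$ atoms and a set $F$ of $m\ge0$ *fresh* atoms. We put $N=n+m$. An *interpretation* is a subset of $A$, often written as a word, and $[\varphi]$ is the set of models of a formula $\varphi$. The Hamming distance is $d(v,w)=|v\triangle w|$.

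A *prior* is a consistent formula over $P$, and an *input* is a consistent formula over $A$. We count priors up to logical equivalence and identify an input with its set of models. A *world* is a subset of $P$, and $\langle\varphi\rangle$ is the set of worlds satisfying $\varphi$. Thus the models of a prior are its worlds, extended by arbitrary sets of fresh atoms. The *eccentricity* of a world $u$ is
$$e_\varphi(u)=\max_{v\in\langle\varphi\rangle}d(v,u).$$

**Surprise minimization.** For an input $S$ and $w\in S$, the *relative surprise* and the *max-surprise* are
$$s^S(v,w)=d(v,w)-\min_{u\in S}d(v,u),\qquad s^S_\varphi(w)=\max_{v\in[\varphi]}s^S(v,w).$$
The Hamming surprise min-max operator (Haret 2021) is given by
$$[\varphi\circ\mu]=\operatorname{argmin}_{w\in[\mu]}s^{[\mu]}_\varphi(w).$$
We say that $\varphi$ *chooses* the minimizers of $s_\varphi^S$ from $S$ and *rejects* the other members. Flipping a fixed set of atoms in all interpretations preserves these notions. We may therefore assume that any one interpretation of interest is $\emptyset$.

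As is usual for minimax regret (Boutilier et al. 2006), we work with the *pairwise regret*
$$R_\varphi(w,u)=\max_{v\in[\varphi]}\big(d(v,w)-d(v,u)\big).$$
Let $\delta_\varphi(w,u)$ be the least number of atoms of $w\triangle u$ on which a model of $\varphi$ disagrees with $u$.

**Lemma 1.** *For every prior $\varphi$:*

*(a) $s^S_\varphi(w)=\max_{u\in S}R_\varphi(w,u)$.*

*(b) $R_\varphi(w,u)=d(w,u)-2\delta_\varphi(w,u)$.*

*(c) $R_\varphi(w,x)\le R_\varphi(w,u)+R_\varphi(u,x)$, and flipping one atom in one argument changes $R_\varphi$ by at most one.*

*(d) $R_\varphi(w,u)=R_\varphi(w\cap P,u\cap P)+d(w\cap F,u\cap F)$.*

*(e) $\varphi$ chooses $w$ from $\{w,u\}$ if and only if $R_\varphi(w,u)\le R_\varphi(u,w)$.*

*Proof.* For (a), exchange the two maxima. For (b), an atom of $w\triangle u$ contributes $1$ to $d(v,w)-d(v,u)$ if $v$ agrees with $u$ on it, and $-1$ otherwise. Other atoms contribute nothing. Part (c) is immediate from the definition. Part (d) follows from (b), since models are unconstrained on $F$.

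For (e), the two max-surprises are $\max\{0,R_\varphi(w,u)\}$ and $\max\{0,R_\varphi(u,w)\}$. By (c) the two regrets have a non-negative sum, so if they differ, the larger is positive. ∎

**Indistinguishable priors.** Two priors *agree* on an input if they choose the same members of it. We write $\varphi\sim_k\psi$ if they agree on all inputs with at most $k$ models. They are *indistinguishable*, written $\varphi\sim\psi$, if they agree on all inputs. A prior is *identified* if it is logically equivalent to every prior indistinguishable from it. Sequences of revisions cannot separate indistinguishable priors, because the beliefs coincide after the first step.

**Example 1.** Let $P=\{a,b,c\}$, $\langle\psi\rangle=\{a,b,c\}$ and $\langle\varphi\rangle=\{\emptyset,a,b,c\}$. Suppose first that $F=\emptyset$. By Lemma 1(b), the only regret on which the priors differ is $R(abc,\emptyset)$. But neither prior chooses $abc$ when $\emptyset$ is available, since $\emptyset$ is strictly closer to each of their models. Hence $\varphi\sim\psi$.

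Now let $F=\{p\}$ and $S=\{\emptyset,ap,abcp\}$. Table 1 shows that $\psi$ chooses all of $S$, whereas $\varphi$ rejects $abcp$.

| | $u=\emptyset$ | $u=ap$ | $u=abcp$ | $s^S_\psi(w)$ | $s^S_\varphi(w)$ |
|---|---|---|---|---|---|
| $w=\emptyset$ | 0 | 2 | 0 | **2** | **2** |
| $w=ap$ | 2 | 0 | 0 | **2** | **2** |
| $w=abcp$ | 2 for $\psi$, 4 for $\varphi$ | 2 | 0 | **2** | 4 |

*Table 1: The regrets $R(w,u)$ in Example 1. Minimal max-surprises are in bold.*

The following observations allow us to compare a prior with weaker ones.

**Lemma 2.** *Let $\varphi$ and $\psi$ be priors and $S$ an input.*

*(a) If $\varphi$ and $\psi$ agree on $S$, then $\varphi\lor\psi$ agrees with them on $S$.*

*(b) If $\psi\models\varphi$, and $s^S_\varphi(w)=s^S_\psi(w)$ for every $w$ that $\psi$ chooses from $S$, then $\varphi$ and $\psi$ agree on $S$.*

*Proof.* For (a), we have $s^S_{\varphi\lor\psi}=\max\{s^S_\varphi,s^S_\psi\}$. A rejected member is strictly worse than a chosen one under both functions, and hence under their maximum. For (b), use $s^S_\varphi\ge s^S_\psi$. ∎

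By (a), among the priors indistinguishable from $\varphi$ there is a weakest one, namely their disjunction. We denote it by $\varphi^*$.

## 3 Revealing and Concealing Beliefs

We say that $\varphi$ *backs $u$ against $w$* if some model of $\varphi$ agrees with $u$ on all of $w\triangle u$. By Lemma 1(b), $R_\varphi(w,u)=d(w,u)$ in that case, and $R_\varphi(w,u)\le d(w,u)-2$ otherwise. A pair is *contested* for $\varphi$ if each member is backed against the other. For instance, any two models of $\varphi$ form a contested pair. An agent cannot hide which pairs are contested.

**Lemma 3.** *If $\varphi\sim_3\psi$, then $\varphi$ and $\psi$ have the same contested pairs.*

*Proof.* Suppose that $\{w,u\}$ is contested for $\varphi$ but not for $\psi$, with $\ell=d(w,u)$ minimal. By Lemma 1(e), $\varphi$ chooses both members from this pair, and so $\psi$ does too. Hence $R_\psi(w,u)=R_\psi(u,w)\le\ell-2$. These regrets have a non-negative sum, so $\ell\ge2$.

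Obtain $x$ from $u$ by flipping one atom of $w\triangle u$, and let $S=\{w,u,x\}$. Then $s^S_\varphi(x)\le\ell-1<s^S_\varphi(u)$, so $\varphi$ rejects $u$.

The pair $\{w,x\}$ is contested for $\varphi$, and by minimality also for $\psi$. Thus $s^S_\psi(w)$ and $s^S_\psi(x)$ are at least $\ell-1$, while $s^S_\psi(u)\le\max\{\ell-2,1\}\le\ell-1$. So $\psi$ chooses $u$, a contradiction. ∎

A contested pair has known regrets, and other regrets can be measured against them. Call a triple $(w,u,x)$ a *probe* if
$$d(w,x)\le d(u,x)<d(w,u)\le d(u,x)+2.$$

**Lemma 4.** *Let $(w,u,x)$ be a probe with $\{u,x\}$ contested for $\varphi$. Then $\varphi$ rejects $w$ from $\{w,u,x\}$ if and only if it backs $u$ against $w$. Consequently, if $\varphi\sim_3\psi$ and $\varphi$ backs $u$ against $w$, then so does $\psi$.*

*Proof.* Put $L=d(u,x)$. The max-surprise of $x$ is $L$, and that of $u$ is at least $L$. If $u$ is backed against $w$, the max-surprise of $w$ is $d(w,u)>L$. Otherwise it is at most $\max\{d(w,u)-2,d(w,x)\}\le L$. The last claim follows with Lemma 3. ∎

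**Example 2.** Let $n\ge2$ and $m\ge2n-2$. Fix $J\subseteq Y\subseteq F$ with $|J|=n$ and $|Y|=2n-2$. For any world $v$, the triple $((P\setminus v)\cup J,\ v,\ v\cup Y)$ is a probe, and $\{v,v\cup Y\}$ is contested for every prior. The first member of the triple is therefore rejected exactly when $v\in\langle\varphi\rangle$. With this many fresh atoms, each row of the prior's truth table can be read off a single revision.

In the other direction, a change in $R(w,u)$ goes unnoticed if $w$ is never chosen in the presence of $u$. The next lemma gives a numerical condition for this.

**Lemma 5.** *Let $\psi\models\varphi$. Suppose that all worlds $w,u$ with $R_\psi(w,u)<R_\varphi(w,u)$ satisfy*
$$R_\psi(w,u)+\max\{0,-R_\psi(u,w)\}>e_\varphi(u)+m.\tag{1}$$
*Then $\varphi\sim\psi$.*

*Proof.* Let $\psi$ choose $x$ from $S$, and put $\rho=s^S_\psi(x)$. By Lemma 2(b), it suffices to rule out a $y\in S$ with $R_\varphi(x,y)>\rho$. Given such a $y$, put $w=x\cap P$, $u=y\cap P$ and $j=d(x\cap F,y\cap F)$. Since $R_\psi(x,y)\le\rho$, Lemma 1(d) shows that (1) applies to $w$ and $u$.

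As $x$ is chosen, Lemma 1(c) gives
$$\rho\le s^S_\psi(y)\le R_\psi(y,x)+\rho=R_\psi(u,w)+j+\rho.$$
Thus $j\ge\max\{0,-R_\psi(u,w)\}$. We also have
$$R_\psi(w,u)+j\le\rho\le s^S_\psi(y)\le\max_{v\in[\psi]}d(v,y)\le e_\varphi(u)+m.$$
Together these contradict (1). ∎

## 4 Bounding the Distance Between Indistinguishable Priors

The *Hausdorff distance* between two priors is the least $r$ such that every world of either is within distance $r$ of a world of the other. It is zero exactly for equivalent priors. We first generalize Example 1.

**Lemma 6.** *Let $r\ge1$ and $6r\le2n-m$. Let $\varphi$ say that at most $r$ atoms of $P$ are true, and let $\psi$ say that exactly $r$ are. Then $\varphi\sim\psi$.*

*Proof.* Take worlds $w,u$, and put $a=|u\setminus w|$ and $b=|w\setminus u|$. The worlds agreeing with $u$ on $w\triangle u$ have all sizes from $a$ to $n-b$, and $\delta(w,u)$ is the least distance from one of them to a world of the prior. Hence
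$$\delta_\varphi(w,u)=\max\{0,a-r\},\qquad\delta_\psi(w,u)=\max\{0,a-r,r-n+b\}.$$
If these differ, then $n-b<r$. It follows that $a\le|u|\le r-1$ and $b>n-r\ge r$. So $\delta_\psi(w,u)=r-n+b$ and $\delta_\psi(u,w)=b-r$, which gives
$$R_\psi(w,u)-R_\psi(u,w)=2n-4r\ge2r+m.$$
Since $e_\varphi(u)\le|u|+r\le2r-1$, condition (1) holds. ∎

These two priors are at Hausdorff distance $r$. We now show that no other pair does better.

**Lemma 7.** *Suppose that $\varphi\sim_3\psi$ and that some world of $\varphi$ is at distance $r\ge1$ from $\langle\psi\rangle$. Then $6r\le2n-m$.*

*Proof.* Assume that the world is $\emptyset$. All worlds of $\psi$ then have size at least $r$, and one of them, $v_0$, has size $r$.

Since $\varphi$ backs $\emptyset$ against $v_0$, it chooses $\emptyset$ from $\{\emptyset,v_0\}$. So does $\psi$, and hence $R_\psi(v_0,\emptyset)\ge R_\psi(\emptyset,v_0)=r$. This means that $\psi$ has a world $v_1$ disjoint from $v_0$. In particular, $n\ge2r\ge2$.

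Take sets $C\subseteq v_1$, $K\subseteq v_0$ and $J\subseteq Y\subseteq F$, of respective sizes $c\le r-1$, $k\le r$, $j$ and $y$. Put
$$w=P\cup J,\qquad u=C,\qquad x=K\cup Y.$$
The models $v_1$ and $v_0\cup Y$ show that $\{u,x\}$ is contested for $\psi$. By Lemma 3 it is contested for $\varphi$. The model $\emptyset$ shows that $\varphi$ backs $u$ against $w$. The prior $\psi$ does not, as it has no world contained in $C$. By Lemma 4, $(w,u,x)$ is not a probe. Its distances are
$$d(w,x)=n-k+y-j,\qquad d(u,x)=c+k+y,\qquad d(w,u)=n-c+j.$$

Suppose that $m\ge2n-6r+1$, and choose the sizes as in Table 2.

| Case | $c$ | $k$ | $j$ | $y$ | $d(w,x)$ | $d(u,x)$ | $d(w,u)$ |
|---|---|---|---|---|---|---|---|
| $n\ge3r$ | $r-1$ | $r$ | $n-3r+1$ | $2n-6r+1$ | $2n-4r$ | $2n-4r$ | $2n-4r+2$ |
| $n=3t<3r$ | $t-1$ | $t+1$ | 0 | 0 | $2t-1$ | $2t$ | $2t+1$ |
| $n=3t+1<3r$ | $t-1$ | $t+1$ | 0 | 0 | $2t$ | $2t$ | $2t+2$ |
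| $n=3t+2<3r$ | $t$ | $t+1$ | 0 | 0 | $2t+1$ | $2t+1$ | $2t+2$ |

*Table 2: The probes used in Lemma 7.*

These sizes are admissible. In the first row, $0\le j\le y\le m$. In the other rows $t\le r-1$, and $c\ge0$ because $n\ge2$. Every row yields a probe, a contradiction. ∎

Lemmas 6 and 7 together give the first main result.

**Theorem 1.** *For all $n\ge1$ and $m\ge0$, the largest Hausdorff distance between indistinguishable priors is*
$$\max\Big\{0,\Big\lfloor\frac{2n-m}{6}\Big\rfloor\Big\}.$$
*The upper bound already holds for priors that agree on inputs with at most three models.*

**Corollary 1.** *Every prior is identified if and only if $m\ge2n-5$. In that case, any two inequivalent priors disagree on an input with at most three models.*

Thus, without fresh atoms, an observer may be unable to decide whether the agent considers possible a world that is $\lfloor n/3\rfloor$ atoms away from all its other worlds. Every six fresh atoms reduce this margin by one.

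## 5 Counting the Undetermined Worlds

A world is *undetermined* for $\varphi$ if it satisfies some, but not all, of the priors indistinguishable from $\varphi$. In this section we assume $n\ge2$ and put
$$\theta=\min\Big\{m+2,\Big\lfloor\frac{n+m+2}{3}\Big\rfloor\Big\}.$$
For an integer $h$, this definition says that
$$h\le\theta\iff(h-2)+\max\{0,2h-n\}\le m.\tag{2}$$
The next two lemmas show that $n-\theta$ is the eccentricity at which a world becomes visible.

**Lemma 8.** *If $v\in\langle\varphi\rangle$, $e_\varphi(v)\ge n-\theta$ and $\varphi\sim_3\psi$, then $v\in\langle\psi\rangle$.*

*Proof.* Assume $v=\emptyset$ and put $h=n-e_\varphi(v)\le\theta$. Then $\varphi$ has a world $v_0$ of size $n-h$.

If $h\le1$, let $w=P$ and let $x\subseteq v_0$ have size $n-1$. The distances $d(w,x)$, $d(\emptyset,x)$ and $d(w,\emptyset)$ are $1$, $n-1$ and $n$.

If $h\ge2$, use (2) to find disjoint $I,J\subseteq F$ with $|I|=h-2$ and $|J|=j=\max\{0,2h-n\}$. Let $w=P\cup J$ and $x=v_0\cup I\cup J$. The three distances are now $2h-2$, $n+j-2$ and $n+j$.

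In both cases $(w,\emptyset,x)$ is a probe, $\{\emptyset,x\}$ is contested for $\varphi$, and $\varphi$ backs $\emptyset$ against $w$. By Lemma 4, $\psi$ also backs $\emptyset$ against $w$. Since $P\subseteq w$, this means that $\emptyset\in\langle\psi\rangle$. ∎

Call two worlds *neighbors* if they are at distance one.

**Lemma 9.** *Let $T\subseteq\langle\varphi\rangle$ contain no two neighbors. Suppose that every $v\in T$ has all its neighbors in $\langle\varphi\rangle$ and satisfies $e_\varphi(v)<n-\theta$. If $\langle\psi\rangle=\langle\varphi\rangle\setminus T$, then $\varphi\sim\psi$.*

*Proof.* Let $w,u$ be worlds with $R_\psi(w,u)<R_\varphi(w,u)$. Every world of $\varphi$ attaining $\delta_\varphi(w,u)$ then lies in $T$. Let $v$ be one of them.

If some atom of $P$ were outside $w\triangle u$, flipping it in $v$ would give such a world outside $T$. So $w=P\setminus u$, and $v$ is a world of $\varphi$ nearest to $u$. As all neighbors of $v$ satisfy $\varphi$, we must have $v=u$. Hence $u\in T$ and $R_\psi(w,u)=n-2$.

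The distance from $w$ to $\langle\varphi\rangle$ is $h=n-e_\varphi(u)>\theta$, so $R_\psi(u,w)\le n-2h$. By (2), the left side of (1) is at least
$$n-2+\max\{0,2h-n\}>n-h+m=e_\varphi(u)+m.$$
Lemma 5 now applies. ∎

For the count we need a classical result. Put
$$\kappa(n,2t)=\sum_{i=0}^t\binom ni,\qquad\kappa(n,2t+1)=2\sum_{i=0}^t\binom{n-1}i$$
for $t\ge0$, and $\kappa(n,D)=0$ for $D<0$. Kleitman's theorem states that, for $0\le D<n$, a family of subsets of an $n$-element set with pairwise Hamming distances at most $D$ has at most $\kappa(n,D)$ members (Kleitman 1966; see Huang, Klurman, and Pohoata 2018, Theorem 1.1). For $D=2t$ the bound is attained by $\{v:|v|\le t\}$. For $D=2t+1$ it is attained by $\{v:|v\setminus\{p\}|\le t\}$, where $p$ is a fixed element.

**Theorem 2.** *Let $n\ge2$, $m\ge0$ and*
$$D=\max\Big\{n-m-4,\ \Big\lfloor\frac{2n-m}3\Big\rfloor-2\Big\}.$$
*The maximum number of undetermined worlds of a prior is exactly $\kappa(n,D)$. The largest class of mutually indistinguishable priors has between $2^{\kappa(n,D)/2}$ and $2^{\kappa(n,D)}$ members.*

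*Proof.* Note that $D=n-\theta-2<n$. Let $v$ and $x$ be undetermined for $\varphi$, possibly with $v=x$. Both are worlds of $\varphi^*$, and Lemma 8 gives $e_{\varphi^*}(x)\le D+1$.

Take $\psi\sim\varphi$ with $v\notin\langle\psi\rangle$. The pair $\{v,x\}$ is contested for $\varphi^*$, and by Lemma 3 for $\psi$. So $\psi$ has a world $v'$ that agrees with $v$ on $v\triangle x$. Since $v'\ne v$ and $v'\in\langle\varphi^*\rangle$,
$$d(v,x)+1\le d(v',x)\le D+1.$$
If $D<0$, there are therefore no undetermined worlds. Otherwise Kleitman's theorem bounds their number by $\kappa(n,D)$. Members of a class differ only on undetermined worlds, so both upper bounds follow.

For the lower bounds, suppose $D\ge0$ and let $B$ be a family of worlds attaining Kleitman's bound. Let $\langle\varphi\rangle$ consist of $B$ and all neighbors of its members. Each $v\in B$ has $e_\varphi(v)\le D+1<n-\theta$. Lemma 9 with $T=\{v\}$ shows that $v$ is undetermined.

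Finally, at least half of the members of $B$ have sizes of the same parity, and no two of these are neighbors. By Lemma 9, removing any subset of them gives a prior indistinguishable from $\varphi$. ∎

**Example 3.** Let $n=6$. The maximum number of undetermined worlds is seven for $m=0$, two for $1\le m\le3$, one for $4\le m\le6$, and zero for $m\ge7$. For $m=0$ the maximum is attained by "at most two atoms are true", which is indistinguishable from "exactly two atoms are true".

For $m=0$ and $n\ge4$ we have $D=n-4$, so $(\frac12-o(1))2^n$ worlds can be undetermined. Priors that hide anything are nevertheless rare.

**Corollary 2.** *For $n\ge4$ and any $m$, the proportion of priors that are not identified is at most $2^{-1-\binom n2}$.*

*Proof.* Here $\theta\ge2$. Suppose that every world is within distance two of $\langle\varphi\rangle$. Applying this to $P\setminus v$ gives $e_{\varphi^*}(v)\ge n-2$ for every world $v$. By Lemma 8, every prior indistinguishable from $\varphi$ is then equivalent to $\varphi^*$.

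A uniformly random set of worlds misses some ball of radius two with probability at most $2^n\cdot2^{-1-n-\binom n2}$. Excluding the empty set does not increase this probability. ∎

## 6 Characterizing Indistinguishability

Inputs with three models were enough for the extremal bounds. We now treat an arbitrary pair of priors, and show that an agent's choices determine how surprised it is by what it chooses. We begin with inputs that have two models.

**Lemma 10.** *Let $\psi\models\varphi$ and $\varphi\sim_3\psi$. If $R_\varphi(w,u)\le R_\varphi(u,w)$, then $R_\psi(w,u)=R_\varphi(w,u)$.*

*Proof.* We use induction on $d(w,u)$. Put $a=R_\varphi(w,u)$. If $a=d(w,u)$, which covers the case $w=u$, the pair is contested for $\varphi$ and Lemma 3 applies.

Otherwise, a model of $\varphi$ attaining $a$ disagrees with $u$ on some $p\in w\triangle u$. Put $u'=u\triangle\{p\}$, so that $R_\varphi(w,u')=a+1$. Suppose the claim fails. Then $R_\psi(w,u)\le a-2$ by Lemma 1(b), and hence $R_\psi(w,u')\le a-1$.

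The induction hypothesis for $(w,u')$ forces $R_\varphi(u',w)<R_\varphi(w,u')$, so $\varphi$ rejects $w$ from $\{w,u'\}$. The induction hypothesis for $(u',w)$ then gives
$$R_\psi(u',w)=R_\varphi(u',w)\ge R_\varphi(u,w)-1\ge a-1\ge R_\psi(w,u').$$
So $\psi$ chooses $w$ from $\{w,u'\}$, a contradiction. ∎

Next we show that if $w$ can be chosen in the presence of $u$, then this happens in a small input whose other members are close to $w$.

**Lemma 11.** *Suppose that $\psi$ chooses $w$ from $S$. Let $u\in S$ and $\rho=s^S_\psi(w)$. There are $t\le N+1$ interpretations $y_1,\dots,y_t$, each within distance $\rho$ of $w$, such that $\psi$ chooses $w$ from $\{w,u,y_1,\dots,y_t\}$.*

*Proof.* If $\rho=0$, take $t=0$. Otherwise assume $w=\emptyset$, and define the *gain*
$$g_v(x)=d(v,\emptyset)-d(v,x)=|x\cap v|-|x\setminus v|.$$
Thus $R_\psi(x,y)\ge g_v(y)-g_v(x)$ for every $v\in[\psi]$.

*Step 1: a construction.* Let $v,v'$ be interpretations, and let $\alpha,\gamma\in\{0,\dots,\rho\}$ satisfy
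$$\alpha\le|v|,\qquad\gamma\le N-|v'|,\qquad\alpha+\gamma\le2|v\setminus v'|.\tag{3}$$
We claim that some $y$ with $|y|\le\rho$ has $g_v(y)\ge\alpha$ and $g_{v'}(y)\le-\gamma$. Put $q=|v\setminus v'|$.

If $\alpha\ge\gamma$, take $y\subseteq v$ of size $\alpha$, with as many atoms outside $v'$ as possible. Then $g_v(y)=\alpha$ and $g_{v'}(y)=\max\{-\alpha,\alpha-2q\}\le-\gamma$.

If $\alpha<\gamma$, take $y\subseteq A\setminus v'$ of size $\gamma$, with as many atoms in $v$ as possible. Then $g_{v'}(y)=-\gamma$ and $g_v(y)=\min\{\gamma,2q-\gamma\}\ge\alpha$.

*Step 2: a sequence of models.* Every member of $S$ has max-surprise at least $\rho$. Starting from $x_0=u$, pick for each $i\ge1$ a model $v_i\in[\psi]$ with $s^S(v_i,x_{i-1})\ge\rho$, and a member $x_i$ of $S$ nearest to $v_i$. Put
$$\alpha_i=g_{v_i}(x_i)=s^S(v_i,w),\qquad\gamma_i=\rho-\alpha_i.$$
Both numbers lie between $0$ and $\rho$, and $g_{v_i}(x_{i-1})\le-\gamma_i$. Consequently $\alpha_i\le|v_i|$ and $\gamma_i\le N-|v_i|$. Moreover,
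$$\alpha_i+\gamma_{i+1}\le g_{v_i}(x_i)-g_{v_{i+1}}(x_i)\le2|v_i\setminus v_{i+1}|.$$
So (3) holds for $(v,v',\alpha,\gamma)=(v_i,v_{i+1},\alpha_i,\gamma_{i+1})$.

*Step 3: turning back.* The integers $|v_i|-\alpha_i$ are non-negative, and the first is $|v_1|+\gamma_1-\rho\le N-1$. Hence some $k\le N$ satisfies $|v_{k+1}|-\alpha_{k+1}\ge|v_k|-\alpha_k$. For this $k$,
$$\begin{aligned}2|v_{k+1}\setminus v_k|&=2|v_k\setminus v_{k+1}|+2(|v_{k+1}|-|v_k|)\\&\ge\alpha_k+\gamma_{k+1}+2(\alpha_{k+1}-\alpha_k)\\&=\alpha_{k+1}+\gamma_k.\end{aligned}$$
So (3) also holds for $(v_{k+1},v_k,\alpha_{k+1},\gamma_k)$.

Apply Step 1 to the first $k$ tuples of Step 2 to obtain $y_1,\dots,y_k$, and to the tuple of Step 3 to obtain $y_{k+1}$. Put $y_0=u$. For $1\le i\le k+1$, the model $v_i$ shows that $R_\psi(y_{i-1},y_i)\ge\alpha_i+\gamma_i=\rho$. Likewise, $v_k$ shows that $R_\psi(y_{k+1},y_k)\ge\rho$.

In the input $\{w,y_0,\dots,y_{k+1}\}$, every $y_i$ therefore has max-surprise at least $\rho$. That of $w$ is at most $\rho$, because $R_\psi(w,u)\le\rho$ and $d(w,y_i)\le\rho$ for $i\ge1$. Hence $w$ is chosen. ∎

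The characterization is obtained by shrinking such an input, one flip at a time, until a difference in surprise becomes a difference in choice.

**Theorem 3.** *For any priors $\varphi$ and $\psi$, the following are equivalent:*

*(i) $\varphi$ and $\psi$ are indistinguishable.*

*(ii) $\varphi$ and $\psi$ agree on all inputs with at most $n+m+3$ models.*

*(iii) $s^S_\varphi(w)=s^S_\psi(w)$ for every input $S$ and every $w$ that either prior chooses from $S$.*

*Proof.* Clearly (i) implies (ii). If (iii) holds, then $s^S_\varphi$ and $s^S_\psi$ have the same minimum and the same minimizers, which gives (i).

Assume (ii), and suppose first that $\psi\models\varphi$. Call $(S,w,u)$ *bad* if $\psi$ chooses $w$ from $S$, $u\in S$, and $R_\varphi(w,u)>s^S_\psi(w)$. If there is no bad triple, then (iii) follows from Lemma 2(b). Otherwise take a bad triple with $\tau=R_\varphi(w,u)$ minimal, and put $\rho=s^S_\psi(w)$. Thus $0\le\rho\le\tau-1$.

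Take $y_1,\dots,y_t$ from Lemma 11, and move them to $w$ along shortest paths, one flip in one $y_i$ at a time. This gives a sequence of inputs from $\{w,u,y_1,\dots,y_t\}$ to $\{w,u\}$. Each input $T$ in the sequence has at most $N+3$ models, so the priors agree on it. Since the $y_i$ stay within distance $\rho$ of $w$,
$$s^T_\varphi(w)=\tau,\qquad s^T_\psi(w)\le\rho.$$

By Lemma 1(c), the minimum of $s^T_\varphi$ changes by at most one at each step. Initially it is $\tau$, because $w$ is chosen. At the end it is less than $\tau$: as $R_\psi(w,u)<R_\varphi(w,u)$, Lemma 10 gives $R_\varphi(u,w)<\tau$, and $\tau\ge1$. So the minimum is exactly $\tau-1$ for some $T$ in the sequence.

From this $T$, the prior $\varphi$ rejects $w$, and hence so does $\psi$. Let $x$ be a member that both choose. Then
$$s^T_\psi(x)<s^T_\psi(w)\le\tau-1=s^T_\varphi(x).$$
By Lemma 1(a), there is $z\in T$ with $R_\varphi(x,z)=\tau-1$. The triple $(T,x,z)$ is bad, contradicting the minimality of $\tau$.

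For general $\varphi$ and $\psi$, Lemma 2(a) shows that each agrees with $\varphi\lor\psi$ on inputs with at most $N+3$ models. By the case just proved, on every input each has the same choices and the same minimal max-surprise as $\varphi\lor\psi$. This gives (iii). ∎

Theorem 3 and Lemma 2(b) describe the weakest prior $\varphi^*$. A world satisfies it exactly when none of its extensions by fresh atoms is ever more surprised by a choice of $\varphi$ than $\varphi$ itself is. The theorem also supplies short witnesses that two priors differ, which leads to our last result.

**Theorem 4.** *Given sets $P$ and $F$ and priors $\varphi$ and $\psi$, deciding whether $\varphi\sim\psi$ is $\Pi_2^p$-complete. Hardness holds for $F=\emptyset$.*

*Proof.* By Theorem 3, distinguishability can be verified by guessing at most $N+3$ interpretations and computing their pairwise regrets with an NP oracle. This proves membership.

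For hardness, take a quantified formula $\forall X\exists Y\,\chi$ with $|X|=k\ge1$ and $|Y|=l\ge1$. We may assume that $\chi$ is satisfiable when all of $X$ is false, by first replacing $\chi$ with $f\to\chi$ for a new universal variable $f$. Let $Z$ be the union of $M=4k+2l$ disjoint copies $Y_1,\dots,Y_M$ of $Y$. Put $P=X\cup Z$ and $F=\emptyset$. The models of $\psi$ are:

1. the sets $x\cup y$, where $x\subseteq X$, $y\subseteq Y_i$ for some $i$, and $(x,y)$ satisfies the corresponding copy of $\chi$;
2. the subsets of $Z$ of size at most $k$.

The models of $\varphi$ are those of $\psi$ together with all subsets of $X$. Both formulas can be built in polynomial time, using standard polynomial-size formulas for counting.

Suppose that the quantified formula is false, as witnessed by $x\subseteq X$. Then $x\ne\emptyset$, and no model of $\psi$ meets $X$ exactly in $x$. So $\{x,X\setminus x\}$ is contested for $\varphi$ but not for $\psi$. By Lemma 3, the priors are distinguishable.

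Suppose instead that it is true. Let $R_\varphi(w,u)>R_\psi(w,u)$, and consider
$$d(v,w)-d(v,u)=|w\setminus u|-|u\setminus w|+2|v\cap(u\setminus w)|-2|v\cap(w\setminus u)|.$$
Its maximum over $[\varphi]$ is attained at some $x\subseteq X$, and at no model of $\psi$. Every $Y_i$ must meet $w\setminus u$, since otherwise a model $x\cup y$ of the first kind would do at least as well as $x$. Also, $Z$ has fewer than $k$ atoms in $u\setminus w$, since otherwise a model of the second kind would do at least as well. Thus $|w\setminus u|\ge M$ and $|u\setminus w|<2k$. The model $\emptyset$ of $\psi$ now gives
$$R_\psi(w,u)>M-2k=2(k+l).$$

All models of $\psi$ have size at most $k+l$, so a member of least size in any input has max-surprise at most $2(k+l)$. Hence $\psi$ never chooses $w$ from an input containing $u$. It follows that every choice of $\psi$ has the same max-surprise under both priors, and $\varphi\sim\psi$ by Lemma 2(b). ∎

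By contrast, when $m\ge2n-5$, Corollary 1 turns indistinguishability into logical equivalence, which is in coNP.

## 7 Conclusion

We have determined how much of a prior belief can be lost in the behavior of the Hamming surprise min-max operator. An agent's choices always determine its contested pairs and the max-surprise of what it chooses. They determine every prior over $n$ atoms exactly when the new information may use at least $2n-5$ further atoms. With fewer, both the distance between indistinguishable priors and the number of undetermined worlds have the exact worst-case values given above. The convention that unused atoms are always at hand therefore has substantive consequences for this operator.

Two questions remain open. We do not know whether the bound $n+m+3$ in Theorem 3 can be replaced by a constant. Also, Theorem 2 fixes the logarithm of the size of the largest class only up to a factor of two. Beyond these, it would be useful to know how the thresholds change when atoms carry different weights.
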